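\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mbar}{\overline{M}}

\begin{document}

\title{A Short Proof of the Optimal Privacy--Utility Trade-off under Utility-Optimized Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit discrete distribution estimation under utility-optimized local differential privacy (ULDP). Yoon, Park, Nam, and Lee showed that the asymptotic minimax mean squared error is the saddle value of an explicit concave--convex function. We give a short proof of their full theorem. For the converse, we turn an arbitrary estimator based on $n$ reports into an exactly unbiased estimator based on one report, with a vanishing loss that does not depend on the mechanism. What remains is a least-squares problem, which the Cauchy--Schwarz inequality solves. For the achievability, the equality case and the minimax theorem yield an optimal scheme, without any calculation of its worst-case error. The proof also gives explicit bounds for every $n$.
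\end{abstract}

\section{Introduction}
Local differential privacy (LDP) \cite{kasi,duchi} allows a server to learn the statistics of a population from reports that the clients have randomized. It hides all data values equally well, which is wasteful when only some of them need hiding. A medical survey, for example, may have to conceal a diagnosis but not its absence. Utility-optimized LDP (ULDP), introduced by Murakami and Kawamoto \cite{murakami}, therefore permits reports that disclose a non-sensitive value, and imposes the LDP condition on all other reports.

For discrete distribution estimation, the privacy--utility trade-off (PUT) under ULDP was first known up to constant factors in certain regimes \cite{murakami,acharya}. Yoon, Park, Nam, and Lee \cite[Thm.~3]{yoon} then found its exact leading constant. Their proof, to our knowledge the only one so far, has two long parts: an asymptotic Cram\'er--Rao bound that holds uniformly over mechanisms, and an exact error analysis of a family of schemes. This paper shows that both can be avoided.

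\subsection{Our Contribution}
We prove \cite[Thm.~3]{yoon} for all parameters and all estimators, including its claims on concavity, convexity, and the saddle point. The proof is organized around one quantity, the least variance $V(P,Q)$ at the distribution $P$ of an unbiased estimator that sees a \emph{single} output of the mechanism $Q$.

For the converse, we prove a \textbf{linearization lemma}: if an estimator based on $n$ reports has small worst-case error $R$, then $V(P,Q)$ is at most about $nR$ for every $P$. The loss depends only on $R$ and the size of the input alphabet, so no limit has to be exchanged with the infimum over mechanisms. This replaces the Bayesian Cram\'er--Rao bound, the compact dominating family of mechanisms, and the use of Dini's theorem in \cite{yoon}. The Cauchy--Schwarz inequality then bounds $V$ directly, with no block matrix inversion.

For the achievability, we use the fact that $V$ is \textbf{concave in $P$} by its definition. This locates the worst distribution, proves the concavity claim of the theorem, and, with the minimax theorem, produces an optimal estimator. It replaces the block design counting, the formula for the error at a general distribution, and the derivative identity in \cite{yoon}.

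The only result that we use without proof, beyond elementary calculus, probability, and linear algebra, is Sion's minimax theorem, which \cite{yoon} also uses.

\subsection{Paper Outline}
Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:prelim} introduces $V$ and credits the ideas we borrow. Section~\ref{sec:main} states the theorem. Its proof occupies Sections~\ref{sec:converse} and~\ref{sec:achiev}, and Section~\ref{sec:concl} concludes.

\subsection{Notations and Terminologies}
Let $[a]=\{1,\dots,a\}$. The probability simplex in $\mathbb{R}^w$ is $\Delta_w$, and $\vec{\Delta}_w$ is the space of vectors whose coordinates sum to zero. We write $\one$ for the all-ones vector, $\one_B$ for the indicator vector of $B\subset[w]$, and $\mathbf{e}_x=\one_{\{x\}}$. Vector norms are Euclidean, and inequalities between vectors are coordinatewise.

A conditional distribution $Q$ from $[w]$ to a finite set $\mathcal{Y}$ is described by its \emph{columns} $q_y=(Q(y|x))_{x\in[w]}$. These are nonnegative vectors with $\sum_y q_y=\one$, and we always discard zero columns. If the input has distribution $P$, the output $Y$ equals $y$ with probability $\ip{q_y}{P}$. The corresponding expectation is $\E_P$.

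\section{Problem Formulation}\label{sec:problem}
Fix integers $w>v\ge1$ and a real number $\epsilon>0$. The values in $[v]$ are sensitive and the other values in $[w]$ are not. Throughout, we abbreviate
\begin{equation}
u=w-v,\qquad c=e^\epsilon-1.
\end{equation}

\begin{definition}[ULDP \cite{murakami}]
A conditional distribution $Q$ from $[w]$ to a finite set is a \textbf{ULDP mechanism} if each output $y$ is of one of two kinds:
\begin{enumerate}
\item \textbf{protected}: $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x'\in[w]$;
\item \textbf{invertible}: $q_y$ is a positive multiple of $\mathbf{e}_x$ for some $x>v$.
\end{enumerate}
\end{definition}

There are $n$ clients, whose data are drawn independently from an unknown $P\in\Delta_w$. Each applies $Q$ independently, and the server receives the reports $Y_1,\dots,Y_n$. The \textbf{estimation error} of an estimator $\hat P_n:\mathcal{Y}^n\to\mathbb{R}^w$ is
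\begin{equation}
R_n(Q,\hat P_n)=\sup_{P\in\Delta_w}\E_P\|\hat P_n(Y_1,\dots,Y_n)-P\|^2 .
\end{equation}
Let $M_n^*$ be its infimum over all ULDP mechanisms and all estimators. The \textbf{optimal PUT} is
\begin{equation}
M^*(w,v,\epsilon)=\liminf_{n\to\infty}\,nM_n^* .
\end{equation}

\section{Preliminaries and Related Works}\label{sec:prelim}
\subsection{Exact Trade-offs under LDP and ULDP}
Under LDP, Ye and Barg \cite{yebarg18,yebarg17} showed that subset selection attains the optimal constant, using the extremal mechanisms of Kairouz, Oh, and Viswanath \cite{kairouz}. Park, Nam, and Lee \cite{park} obtained the same error from block designs. More recently, Nam, Park, and Lee \cite{nam26} developed general Blackwell-order and symmetry reductions for LDP, and Shvets \cite{shvets} treated R\'enyi constraints by a van Trees inequality that is uniform in the channel.

We keep several objects from the ULDP analysis of Yoon \emph{et al.} \cite{yoon}. These are the extremal columns of Section~\ref{sec:split}, the distributions $P^{(\alpha)}$, subspaces $\mathcal{H}_i$ and sums $I_i$ of Section~\ref{sec:cs}, and the mechanism and estimator of Section~\ref{sec:construct}. That estimator in turn builds on \cite{nam1bit}. Our contribution is the argument that connects these objects to the minimax error. Every property of them that we need is proved below.

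\subsection{Unbiased Estimation from One Report}
\begin{definition}
Let $\mathcal{U}(Q)$ be the affine space of \textbf{unbiased} maps $g:\mathcal{Y}\to\mathbb{R}^w$, that is, maps with $\E_P\,g(Y)=P$ for all $P\in\Delta_w$. The \textbf{one-report variance} is
\begin{equation}
V(P,Q)=\inf_{g\in\mathcal{U}(Q)}\E_P\|g(Y)-P\|^2,
\end{equation}
where $\inf\emptyset=\infty$.
\end{definition}
For $g\in\mathcal{U}(Q)$, we have
\begin{equation}\label{eq:var}
\E_P\|g(Y)-P\|^2=\sum_y\ip{q_y}{P}\|g(y)\|^2-\|P\|^2 .
\end{equation}
This is convex in $g$ and concave in $P$. Hence $V(\cdot,Q)$, an infimum of concave functions, is concave.

Our reduction to $V$ uses H\'ajek's projection \cite{hajek}. Its closest predecessor is due to Asi, Feldman, and Talwar \cite{asi}, who used such conditional expectations to reduce \emph{unbiased} protocols for LDP mean estimation to additive ones. Here the given estimator may be biased. We handle this with the principle that a uniformly small bias has a small derivative on average, which underlies classical uses of the information inequality \cite{hodges,gill}.

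\subsection{The Minimax Theorem}
\begin{theorem}[Sion \cite{sion}]\label{thm:sion}
Let $\mathcal{A}$ and $\mathcal{B}$ be nonempty convex subsets of Euclidean spaces, with $\mathcal{A}$ compact. Let $f:\mathcal{A}\times\mathcal{B}\to\mathbb{R}$ be continuous, quasi-concave in its first argument, and quasi-convex in its second. Then $\sup_{\mathcal{A}}\inf_{\mathcal{B}}f=\inf_{\mathcal{B}}\sup_{\mathcal{A}}f$.
\end{theorem}
Juditsky and Nemirovski \cite{juditsky} and Polyanskiy and Wu \cite{pw} used minimax duality to obtain linear estimators of scalar functionals that are optimal up to constant factors. Section~\ref{sec:opt} uses it in the same spirit.

\section{Main Results}\label{sec:main}
For $\alpha\in[0,1]$ and $t\in\Delta_v$, let $M=M_1+M_2+M_3$, where
\begin{align}
M_1(\alpha,t)&=\frac{(v-1)^2}{vc^2\sum_{k=1}^v t_k\frac{k(v-k)}{(\alpha kc+v)(kc+v)}},\label{eq:M1}\\
M_2(\alpha,t)&=\frac{(u-1)(1-\alpha)}{uc\sum_{k=1}^v t_k\frac{k}{kc+v}},\label{eq:M2}\\
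M_3(\alpha,t)&=\frac{w(1-\alpha)}{uvc\sum_{k=1}^v t_k\frac{k}{\alpha kc+v}}.\label{eq:M3}
\end{align}
By convention, $M_1=0$ if $v=1$. If $v\ge2$ and $t_v=1$, we call $t$ \emph{degenerate} and set $M_1=\infty$. In all other cases the denominators are positive, so $M$ is a continuous map into $[0,\infty]$. Put
\begin{equation}
\Mbar=\sup_{\alpha\in[0,1]}\inf_{t\in\Delta_v}M(\alpha,t).
\end{equation}
The choices $\alpha=0$ and $t_1=1$ show, respectively, that $\Mbar>0$ and $\Mbar<\infty$.

\begin{theorem}\label{thm:main}
For all $w>v\ge1$ and $\epsilon>0$, we have $M^*(w,v,\epsilon)=\Mbar$. The function $M$ is concave in $\alpha$ and convex in $t$, and it has a saddle point $(\alpha^*,t^*)$:
\begin{equation}\label{eq:saddle}
M(\alpha,t^*)\le M(\alpha^*,t^*)=\Mbar\le M(\alpha^*,t)\qquad\text{for all }\alpha,t.
\end{equation}
Moreover, for every $n\ge1$,
\begin{equation}\label{eq:finite}
\Bigl(1-w(\Mbar/n)^{1/4}\Bigr)^3\,\Mbar\;\le\;nM_n^*\;\le\;\Mbar .
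\end{equation}
\end{theorem}
This is \cite[Thm.~3]{yoon} together with the finite-sample bounds \eqref{eq:finite}, which imply $M^*(w,v,\epsilon)=\Mbar$. Section~\ref{sec:converse} proves the lower bound in \eqref{eq:finite}. Section~\ref{sec:achiev} proves the claims about $M$ and the upper bound.

\section{Converse}\label{sec:converse}
We first pass from $n$ reports to one, then simplify the columns of the mechanism, and finally bound the one-report variance.

\subsection{Linearization of an Arbitrary Estimator}
The following lemma does not involve privacy.

\begin{lemma}[Linearization]\label{lem:lin}
Let $Q$ be any conditional distribution from $[w]$ to a finite set, and let $0<\delta<1$. If an estimator has error $R=R_n(Q,\hat P_n)\le(\delta/w)^4$, then
\begin{equation}
V(P,Q)\le\frac{nR}{(1-\delta)^3}\qquad\text{for every }P\in\Delta_w .
\end{equation}
\end{lemma}
\begin{proof}
\emph{a) Projection onto one report.} For $P'\in\Delta_w$ with positive coordinates, define
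\begin{equation}
m(P')=\E_{P'}\hat P_n,\qquad Z=\hat P_n-m(P'),\qquad \phi_{P'}(y)=\sum_{j=1}^n\E_{P'}[Z\mid Y_j=y].
\end{equation}
Under $P'$, the vectors $\phi_{P'}(Y_j)$ are independent with mean zero, and $\E_{P'}\|Z\|^2\le R$. Thus $\sigma^2=\E_{P'}\|\phi_{P'}(Y)\|^2$ satisfies
$\sigma^2=\E_{P'}\ip{Z}{\sum_j\phi_{P'}(Y_j)}\le\sqrt{R\cdot n\sigma^2}$, that is,
\begin{equation}\label{eq:bessel}
\E_{P'}\|\phi_{P'}(Y)\|^2\le nR .
\end{equation}
Next, differentiate $m(P')=\sum_{y_1,\dots,y_n}\hat P_n(y_1,\dots,y_n)\prod_j\ip{q_{y_j}}{P'}$ in a direction $h\in\vec{\Delta}_w$. The product rule and $\sum_y\ip{q_y}{h}=0$ give
\begin{equation}\label{eq:deriv}
\partial_h m(P')=\sum_y\ip{q_y}{h}\,\phi_{P'}(y).
\end{equation}

\emph{b) Averaging over a cube.} Fix $P\in\Delta_w$ and an orthonormal basis $h_1,\dots,h_{w-1}$ of $\vec{\Delta}_w$. With $r=\delta w^{-3/2}$, let $\phi$ be the uniform average of $\phi_{P'}$ over the cube
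\begin{equation}
P'=(1-\delta)P+\frac{\delta}{w}\one+\sum_{l=1}^{w-1}\theta_lh_l,\qquad\theta\in[-r,r]^{w-1}.
\end{equation}
The last sum has norm less than $\delta/w$, so each such $P'$ is a distribution with $P'>(1-\delta)P$. In particular $\ip{q_y}{P}\le\ip{q_y}{P'}/(1-\delta)$. Jensen's inequality and \eqref{eq:bessel} now yield
\begin{equation}\label{eq:phi}
\E_P\|\phi(Y)\|^2\le nR/(1-\delta).
\end{equation}
Define a linear map $D:\vec{\Delta}_w\to\mathbb{R}^w$ by $Dh=\sum_y\ip{q_y}{h}\phi(y)$. By \eqref{eq:deriv}, $Dh_l-h_l$ is the average over the cube of the $\theta_l$-derivative of the bias $m(P')-P'$. The bias has norm at most $\sqrt R$ everywhere, so integrating first over $\theta_l\in[-r,r]$ gives $\|Dh_l-h_l\|\le\sqrt R/r$. Therefore
\begin{equation}\label{eq:D}
\|Dh-h\|\le\frac{\sqrt{wR}}{r}\|h\|=\frac{w^2\sqrt R}{\delta}\|h\|\le\delta\|h\|\qquad\text{for all }h\in\vec{\Delta}_w .
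\end{equation}

\emph{c) Removing the bias.} By \eqref{eq:D}, $\|Dh\|\ge(1-\delta)\|h\|$. Projecting orthogonally onto the range of $D$ and then inverting gives a left inverse $L$ of $D$ with operator norm at most $1/(1-\delta)$. Set
\begin{equation}
g(y)=P+L\bigl(\phi(y)-\E_P\,\phi(Y)\bigr).
\end{equation}
Whenever $P+h\in\Delta_w$, we have $\E_{P+h}\,g(Y)=P+LDh=P+h$. So $g$ is unbiased, and \eqref{eq:phi} gives $\E_P\|g(Y)-P\|^2\le nR/(1-\delta)^3$.
\end{proof}

\subsection{Splitting the Columns}\label{sec:split}
For a nonempty set $B\subset[v]$, let $s_B=\one+c\one_B$. Call a mechanism \textbf{extremal} if each of its columns is a positive multiple of some $s_B$ or of some $\mathbf{e}_x$ with $x>v$. Several columns may be multiples of the same vector. Every extremal mechanism is a ULDP mechanism.

\begin{lemma}\label{lem:split}
For every ULDP mechanism $Q$, there is an extremal $Q'$ with $V(P,Q')\le V(P,Q)$ for all $P$.
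\end{lemma}
\begin{proof}
Let $q$ be a protected column and let $\mu=e^{-\epsilon}\max_{x\le v}q(x)$, so that $q\ge\mu\one$. For $\tau\in[0,1]$, the set $B_\tau=\{x\le v:q(x)\ge\mu(1+c\tau)\}$ is nonempty. Comparing coordinates shows that
\begin{equation}
q=\mu\int_0^1s_{B_\tau}\,d\tau+\sum_{x>v}(q(x)-\mu)\,\mathbf{e}_x .
\end{equation}
This is a finite nonnegative combination of the allowed vectors. Form $Q'$ by splitting each protected output $y$ into one output per term. Given $g\in\mathcal{U}(Q)$, assign the value $g(y)$ to all pieces of $y$. The distribution of the estimate is then unchanged under every $P$.
\end{proof}

Let $a_k=kc/v$. For an extremal mechanism, let $\gamma_k$ be the total coefficient of the vectors $s_B$ with $|B|=k$. Averaging the identity $\sum_yq_y=\one$ over the sensitive coordinates gives $\sum_k(1+a_k)\gamma_k=1$. Hence
\begin{equation}\label{eq:profile}
t_k=(1+a_k)\gamma_k
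\end{equation}
defines a point $t\in\Delta_v$, which we call the \textbf{profile} of the mechanism. At a coordinate $x>v$, the same identity shows that the total coefficient of $\mathbf{e}_x$ is
\begin{equation}\label{eq:rho}
\rho=1-\sum_k\gamma_k=\sum_ka_k\gamma_k .
\end{equation}

\subsection{Lower Bound on the One-Report Variance}\label{sec:cs}
Let $P^{(\alpha)}$ give mass $\alpha/v$ to each sensitive value and $(1-\alpha)/u$ to each other value. The space $\vec{\Delta}_w$ is the orthogonal sum of three subspaces: $\mathcal{H}_1$, its vectors supported on $[v]$; $\mathcal{H}_2$, its vectors supported outside $[v]$; and $\mathcal{H}_3$, the line spanned by $z=P^{(1)}-P^{(0)}$. Their dimensions are $(d_1,d_2,d_3)=(v-1,u-1,1)$. Let $\Pi_i$ be the orthogonal projection of $\mathbb{R}^w$ onto $\mathcal{H}_i$. If $d_i=0$, then $M_i=0$, and we omit the index $i$ from now on.

\begin{proposition}\label{prop:lower}
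Let $Q$ be extremal with profile $t$, and let $P=P^{(\alpha)}$ with $0<\alpha<1$. Then
\begin{equation}\label{eq:I}
I_i:=\sum_y\frac{\|\Pi_iq_y\|^2}{\ip{q_y}{P}}=\frac{d_i^2}{M_i(\alpha,t)},
\end{equation}
and $V(P,Q)\ge M(\alpha,t)$.
\end{proposition}
\begin{proof}
The maps $\Pi_1$ and $\Pi_2$ restrict a vector to one class of coordinates and subtract its mean there. Also $\|\Pi_3q\|^2=\frac{uv}{w}\ip{q}{z}^2$, since $\|z\|^2=w/(uv)$. For $|B|=k$ and $x>v$, this gives
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
q&\ip{q}{P}&\|\Pi_1q\|^2&\|\Pi_2q\|^2&\ip{q}{z}\\\hline
s_B&1+\alpha a_k&c^2k(v-k)/v&0&a_k\\
\mathbf{e}_x&(1-\alpha)/u&0&(u-1)/u&-1/u
\end{array}
\]
Each summand of $I_i$ is homogeneous of degree one in $q_y$. Using \eqref{eq:profile} and \eqref{eq:rho}, we obtain
\begin{align}
I_1&=\sum_k\frac{\gamma_kc^2k(v-k)}{v(1+\alpha a_k)},\qquad\qquad I_2=\frac{u(u-1)}{1-\alpha}\sum_ka_k\gamma_k,\\
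I_3&=\frac{uv}{w}\sum_ka_k\gamma_k\Bigl(\frac{a_k}{1+\alpha a_k}+\frac1{1-\alpha}\Bigr)=\frac{uv}{w(1-\alpha)}\sum_k\frac{t_ka_k}{1+\alpha a_k}.
\end{align}
Substituting $a_k=kc/v$ and $\gamma_k=vt_k/(kc+v)$ and comparing with \eqref{eq:M1}--\eqref{eq:M3} proves \eqref{eq:I}.

Now let $g\in\mathcal{U}(Q)$; if there is no such $g$, then $V=\infty$. Unbiasedness gives $\sum_y\ip{q_y}{h}(g(y)-P)=h$ for all $h\in\vec{\Delta}_w$. Take the inner product with $h$, sum over an orthonormal basis of $\mathcal{H}_i$, and apply the Cauchy--Schwarz inequality as in the one-sample Cram\'er--Rao bound:
\begin{equation}\label{eq:CS}
d_i=\sum_y\ip{\Pi_iq_y}{\Pi_i(g(y)-P)}\le\sqrt{I_i\cdot\E_P\|\Pi_i(g(Y)-P)\|^2}.
\end{equation}
Thus $\E_P\|\Pi_i(g(Y)-P)\|^2\ge M_i(\alpha,t)$. Summing over $i$ gives $\E_P\|g(Y)-P\|^2\ge M(\alpha,t)$.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:finite}]
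Let $\delta=w(\Mbar/n)^{1/4}$, and take any ULDP mechanism $Q$ and any estimator, with error $R$. We must show that $nR\ge(1-\delta)^3\Mbar$. This is clear if $\delta\ge1$ or $nR>\Mbar$. Otherwise $R\le(\delta/w)^4$ and Lemma~\ref{lem:lin} applies. Let $t$ be the profile of the mechanism $Q'$ from Lemma~\ref{lem:split}. By Proposition~\ref{prop:lower},
\begin{equation}
\frac{nR}{(1-\delta)^3}\ge V(P^{(\alpha)},Q)\ge V(P^{(\alpha)},Q')\ge M(\alpha,t)\qquad\text{for all }\alpha\in(0,1).
\end{equation}
By continuity, the supremum of the right side is $\sup_{\alpha\in[0,1]}M(\alpha,t)$, which is at least $\Mbar$.
\end{proof}

\section{Achievability: Symmetry and Concavity}\label{sec:achiev}
We show that \eqref{eq:CS} is tight for a symmetric mechanism. The rest of Theorem~\ref{thm:main} then follows from the concavity of $V$ and the minimax theorem.

\subsection{Construction}\label{sec:construct}
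Given $t\in\Delta_v$, define $\gamma_k$ and $\rho$ by \eqref{eq:profile} and \eqref{eq:rho}. Let $Q^t$ have the columns
\begin{equation}
\gamma_k\binom{v}{k}^{-1}s_B\quad(B\subset[v],\ |B|=k\ge1),\qquad\qquad\rho\,\mathbf{e}_x\quad(x>v).
\end{equation}
They sum to $\sum_k(1+a_k)\gamma_k=1$ in each sensitive coordinate and to $\sum_k\gamma_k+\rho=1$ in each other coordinate. So $Q^t$ is an extremal mechanism with profile $t$. Let $G$ be the group of permutations of $[w]$ that preserve $[v]$. Each $\pi\in G$ permutes the columns of $Q^t$, and we write $\pi q_y=q_{\pi y}$.

\begin{proposition}\label{prop:equal}
If $t$ is not degenerate and $0<\alpha<1$, then $V(P^{(\alpha)},Q^t)=M(\alpha,t)$.
\end{proposition}
\begin{proof}
Let $P=P^{(\alpha)}$ and $J=\sum_yq_yq_y^{\mathsf T}/\ip{q_y}{P}$. The symmetric matrix $J$ is invariant under $G$. It is therefore the sum of a diagonal matrix that is constant on each of the two classes of coordinates and a matrix that is constant on each of the four blocks. The second summand annihilates $\mathcal{H}_1$ and $\mathcal{H}_2$, so $J$ acts as a scalar on each of them. By symmetry of $J$, it follows that $\Pi_iJ\Pi_j=0$ for $i\ne j$. Moreover, each $\Pi_iJ\Pi_i$ is a multiple of $\Pi_i$ (for $i=3$ because $d_3=1$), and its trace is $I_i$. Hence
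\begin{equation}\label{eq:scalar}
\Pi_iJh=\frac{I_i}{d_i}\Pi_ih\qquad\text{for all }h\in\vec{\Delta}_w .
\end{equation}
Since $t$ is not degenerate, $I_i>0$. The equality condition in \eqref{eq:CS} suggests the estimator
\begin{equation}\label{eq:g}
g(y)=P+\sum_i\frac{d_i}{I_i}\,\frac{\Pi_iq_y}{\ip{q_y}{P}} .
\end{equation}
Under $P+h\in\Delta_w$, the vector $q_Y/\ip{q_Y}{P}$ has mean $\one+Jh$. As $\Pi_i\one=0$, equation \eqref{eq:scalar} gives $\E_{P+h}\,g(Y)=P+h$, so $g$ is unbiased. By orthogonality and \eqref{eq:I}, its variance at $P$ is $\sum_i(d_i/I_i)^2I_i=M(\alpha,t)$. This matches the lower bound of Proposition~\ref{prop:lower}.
\end{proof}

\subsection{The Saddle Point}
Each $M_i$ is convex in $t$, because the reciprocal of a nonnegative linear function is convex. For non-degenerate $t$, the function $M(\alpha,t)=V(P^{(\alpha)},Q^t)$ is concave in $\alpha\in(0,1)$, since $V(\cdot,Q^t)$ is concave and $P^{(\alpha)}$ is affine in $\alpha$. Continuity extends this to $[0,1]$. For degenerate $t$, it is identically $\infty$. Thus $M$ is concave--convex.

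It follows that $\arctan M$, with $\arctan\infty=\pi/2$, satisfies the hypotheses of Theorem~\ref{thm:sion} on the compact set $[0,1]\times\Delta_v$. Hence $\max_\alpha\min_tM=\min_t\max_\alpha M$. A maximizer $\alpha^*$ on the left and a minimizer $t^*$ on the right satisfy \eqref{eq:saddle}. Since $\Mbar<\infty$, the profile $t^*$ is not degenerate.

\subsection{Estimation Error and Optimality}\label{sec:opt}
\begin{proof}[Proof of the upper bound in \eqref{eq:finite}]
Let $Q=Q^{t^*}$. By Proposition~\ref{prop:equal}, $\mathcal{U}(Q)$ is nonempty. If $g$ is unbiased and $\pi\in G$, then $y\mapsto\pi g(\pi^{-1}y)$ is unbiased, and its variance at $\pi P$ equals that of $g$ at $P$. So the concave function $V(\cdot,Q)$ is invariant under $G$. Averaging $P$ over $G$ gives
\begin{equation}
V(P,Q)\le V(P^{(\alpha)},Q),\qquad\text{where }\alpha=\sum_{x\le v}P_x .
\end{equation}
For $0<\alpha<1$, the right side equals $M(\alpha,t^*)\le\Mbar$. The bound $\Mbar$ also holds for $\alpha\in\{0,1\}$, because a concave function on $[0,1]$ never exceeds its supremum over $(0,1)$. Applying Theorem~\ref{thm:sion} to \eqref{eq:var} on $\Delta_w\times\mathcal{U}(Q)$, we conclude that
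\begin{equation}\label{eq:swap}
\inf_{g\in\mathcal{U}(Q)}\sup_{P\in\Delta_w}\E_P\|g(Y)-P\|^2=\sup_{P\in\Delta_w}V(P,Q)\le\Mbar .
\end{equation}
The infimum is attained at some $g^*$, since the objective is continuous in $g$ and tends to infinity with $g$ (take $P$ uniform). The estimator $\hat P_n=\frac1n\sum_{j=1}^ng^*(Y_j)$ averages independent unbiased terms, so $R_n(Q,\hat P_n)\le\Mbar/n$ for every $n$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
If $0<\alpha^*<1$, then $g^*$ is given by \eqref{eq:g} at $(\alpha^*,t^*)$. Indeed, both estimators minimize the variance at $P^{(\alpha^*)}$ over $\mathcal{U}(Q)$, and that variance is strictly convex in $g$. The scheme is then the utility-optimized block design scheme of \cite{yoon} built from complete designs.
\end{remark}

\section{Conclusion}\label{sec:concl}
We derived the optimal PUT under ULDP from the one-report variance $V$. Linearization shows that no estimator does asymptotically better than $V$ allows, the Cauchy--Schwarz inequality evaluates $V$ at symmetric distributions, and concavity shows that these are the worst distributions for a symmetric mechanism.

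Neither Lemma~\ref{lem:lin} nor the equality in \eqref{eq:swap} uses the privacy constraint. For any other class of finite-output mechanisms, they reduce the search for the optimal constant to the problem $\inf_Q\sup_PV(P,Q)$, with no compactness assumption on the class. We have not tried to optimize the remainder in \eqref{eq:finite}, and its exact order is a natural next question.

\end{document}
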